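# KEEPING THREE-DIMENSIONAL BROWNIAN MOTION OFF ITS OWN PATH WITH FINITE FUEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownian motion in $R^3$ can be made almost surely one-to-one by a non-anticipative drift $v$ with $\int_0^\infty|v_t|\,dt$ as small as desired. The same is true for the cost $\int_0^\infty\Phi(|v_t|)\,dt$ whenever $\Phi\ge0$ is convex, $\Phi(0)=0$, and $\Phi(s)=o(s\sqrt{\log s\,\log\log\log s})$ as $s\to\infty$. This order is exact. If $\Phi$ grows at least at this rate, every non-anticipative drift of finite cost almost surely leaves double points.

## 1. Introduction.

A particle performs Brownian motion in 3-space, and you lose if it ever returns to a point it has already visited. You may push it, knowing only the past, but the total length of your pushes may not exceed $b$. What is your chance of never losing?

Heath and Sudderth [6] used controls of this kind to steer a particle toward or away from a ball. By their Example 2, an amount $b$ of fuel can at best multiply the chance of hitting the unit ball of $R^3$ by $e^{-b}$. Here the obstacle is the particle's own past. If you do nothing you lose at once, since Dvoretzky, Erdős and Kakutani [3] showed that there are double points in every time interval. We prove that, for every $b>0$, you can nevertheless win with probability one.

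We also find how much more expensive pushing must be before this fails. If pushing at speed $s$ burns fuel at rate $\Phi(s)$, the critical rate is
$$s\sqrt{\log s\,\log\log\log s}.$$

Earlier work shows how persistent the double points are. By Girsanov's theorem they survive every non-anticipative, locally square-integrable drift. Peres and Sousi ([13], Theorem 1.6) proved that they survive the addition of any deterministic function which is Hölder continuous of order $1/2$. They are present for quasi-every path (Penrose [12]) and under Westwater's self-repelling polymer measure (see Section 9.3.1 of [14]). Burdzy [1] observed that even reflection from another Brownian path has no effect in $R^3$. We know of no earlier example of a one-to-one semimartingale in $R^3$ whose martingale part is standard Brownian motion.

The proofs rest on estimates for gradients of Newtonian potentials. For Cantor sets of the critical dimension, the factor $\sqrt{\log}$ is familiar from Mateu and Tolsa [8] and Eiderman, Nazarov and Volberg [4]. The triple logarithm comes from a law of the iterated logarithm, as in Makarov [7].

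The results are stated in Section 2. Sections 3, 4 and 5 produce the winning strategy. Sections 6 and 7 show that there is none at the critical rate, and Section 8 has some examples.

## 2. The self-avoidance problem.

Let $B$ be a standard Brownian motion in $R^3$ relative to some filtration. A *control* is a progressively measurable process $v$ in $R^3$ with locally integrable paths. A gambler who starts at $x$ and uses $v$ has position
$$X_t=x+B_t+\int_0^t v_s\,ds .$$
The control is *natural* if $v_t=v_t(B)$ for a progressively measurable functional on the space of continuous paths.

A *cost function* is a convex map $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, and the *cost* of $v$ is $\int_0^\infty\Phi(|v_t|)\,dt$. For $\Phi(s)=s$ this is the fuel of [6].

Put $r_0=\exp(-e^e)$ and
$$h(r)=\sqrt{\log(1/r)\,\log\log\log(1/r)}\quad(0<r\le r_0),\qquad h(r)=h(r_0)\quad(r>r_0).$$
The function $h$ is nonincreasing and at least 1. Both $h(r/2)$ and $h(r^2)$ are at most a constant times $h(r)$. The numbers $h_n=h(2^{-n})$ are of order $\sqrt{n\log\log n}$. Define
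$$\Lambda(s)=s\,h(1/s),\qquad\Lambda(0)=0 .$$
Then $\Lambda(s)\ge s$, and $\Lambda(as)\le a\Lambda(s)$ for $0\le a\le1$.

**Theorem 1:** Let $\Phi$ be a cost function with $\Phi(s)=o(\Lambda(s))$ as $s\to\infty$, and let $b>0$. There is a natural control such that, almost surely, $\int_0^\infty\Phi(|v_t|)\,dt\le b$ and $t\to X_t$ is one-to-one on $[0,\infty)$.

**Theorem 2:** Let $v$ be any control. Almost surely, $X$ has a double point in every nondegenerate interval $I$ for which $\int_I\Lambda(|v_t|)\,dt<\infty$.

Some notation is common to both proofs. The letters $c$ and $C$ denote positive constants which may change from line to line. The closed ball with center $x$ and radius $r$ is $D(x,r)$, and Lebesgue measure is Leb. When a compact set $K$ is under discussion, $d(y)=\min\{1,\operatorname{dist}(y,K)\}$.

Let $G(x)=1/|x|$. Fix a smooth radial probability density $\rho$ vanishing outside the unit ball, and set
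$$\rho_j(x)=8^j\rho(2^jx),\qquad H_j=-\nabla G*\rho_j,\qquad k_j=H_{j+1}-H_j\qquad(j\ge0).$$
By Newton's theorem, $H_j(x)=x|x|^{-3}\int_{|y|\le2^j|x|}\rho(y)\,dy$. Hence $H_j(x)=-\nabla G(x)$ for $|x|\ge2^{-j}$. Also $k_j(x)=4^jk_0(2^jx)$, and $k_0(x)$ is $x$ times a nonnegative radial function which is not identically zero. In particular,

(1) $\quad k_j$ is odd, vanishes outside $D(0,2^{-j})$, is bounded by $C4^j$, and has Lipschitz constant at most $C8^j$.

## 3. Potentials carried by the Brownian path.

The object of this section is the following result.

**Theorem 3:** Almost surely, $B[0,1]$ carries no probability measure $\nu$ whose potential $G*\nu$ has modulus of continuity $o(rh(r))$ as $r\to0$.

We shall test the gradient of the potential at those times after which the path, over many scales, moves unusually far in one direction. Three lemmas prepare the test.

Let $W$ be a two-sided Brownian motion in $R^3$ with $W_0=0$, and let $W^1$ be its first coordinate. Put
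$$\theta_j=4^j\,\mathrm{Leb}\{s\in R:|W_s|\le2^{2-j}\}.$$
By scaling, the sequence $\{\theta_j\}$ is stationary. By transience and Kac's moment formula, $\theta_0$ has finite moments of all orders.

Call a triple of integers $(n,\ell,\lambda)$ *admissible* if $n\ge256$, $\sqrt n\le\ell\le n$, and $1\le\lambda\le\sqrt{\log\log n}$. Given such a triple, set
$$\alpha=4^{-n-3\ell},\qquad\beta=4^{-n-2\ell},\qquad\gamma=4^{-n-\ell},\qquad J=\{n+2\ell,\dots,n+3\ell-1\}.$$
Let $\kappa_j$ be the first coordinate of $k_j$, and let $\kappa=\sum_{j\in J}\kappa_j$. For each $s$, the variable
$$Z(s)=(\ell\log4)^{-1/2}\int_\alpha^\beta u^{-1/2}\,d_uW^1_{s+u}$$
is standard normal. Put $M=1/P[Z(0)>\lambda]$, so that $M\le Ce^{\lambda^2}\le C\log n$. Define the stationary processes
$$F(s)=M\,1[Z(s)>\lambda],\qquad\Psi(t)=\int_{|s-t|\le\gamma}F(s)\,\kappa(W_t-W_s)\,ds .$$
Notice that $EF(s)=1$. The constants below do not depend on the triple.

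**Lemma 1:** $E\Psi(0)\ge c\lambda\sqrt\ell$.

**Proof:** By stationarity,
$$E\Psi(0)=\sum_{j\in J}\int_{-\gamma}^{\gamma}E[F(0)\kappa_j(W_u)]\,du .$$
For $u<0$ the integrand is zero, by independence and oddness.

For $u>0$, let $\xi=W^1_u/\sqrt u$. Its correlation with $Z(0)$ is
$$r=\frac{2(\sqrt{u\wedge\beta}-\sqrt\alpha)^+}{\sqrt{u\,\ell\log4}}\le\frac2{\sqrt\ell}\le\frac12 .$$
Thus $E[F(0)\mid W_u]=g(\xi)$, where $g(x)=M\,P[Z(0)>(\lambda-rx)/\sqrt{1-r^2}\,]$ is nondecreasing. Since $\kappa_j$ is odd, and is nonnegative where the first coordinate is positive,
$$E[F(0)\kappa_j(W_u)]=E[(g(\xi)-g(-\xi))\,\kappa_j(W_u);\ \xi>0]\ge0 .$$

Let $\varphi$ be the standard normal density. We have $M\ge\lambda/\varphi(\lambda)$ and $\lambda r\le2$. So, for $0<x\le1$,
$$g(x)-g(-x)\ge2rxM\,\varphi\big((\lambda+r)/\sqrt{1-r^2}\big)\ge c\lambda rx .$$
If $j\in J$ and $4^{-j}/2\le u\le4^{-j}$, then $2\alpha\le u\le\beta$, and hence $r\ge c/\sqrt\ell$. For these $u$, scaling gives $E[\xi\kappa_j(W_u);\ 0<\xi\le1]\ge c4^j$. Each of the $\ell$ indices $j$ therefore contributes at least $c\lambda/\sqrt\ell$. □

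**Lemma 2:** $E\Psi(0)^2\le CM^2\ell$ and $E\Psi(0)^4\le CM^4\ell^4$. Moreover,

(2) $\quad\displaystyle E\int_R|\kappa(W_s)|\,ds\le C\ell,\qquad E\int_{|s|>\gamma}|\kappa(W_s)|\,ds\le C2^{-\ell}.$

**Proof:** By (1), $\int|\kappa_j(W_s)|\,ds\le C\theta_j$. This gives the fourth moment and the first part of (2). The second part follows from $E|\kappa_j(W_s)|\le C2^{-j}|s|^{-3/2}$.

By interpolation between $L^1$ and $L^4$, the $L^2$ norm of $\int_{|s|>\gamma}|\kappa(W_s)|\,ds$ is at most $C2^{-\ell/3}\ell^{2/3}\le C$. So, in estimating the second moment, we may extend the integral defining $\Psi$ to the whole line.

Let $a(s)$ be either $1$ or $1+F(s)/M$, and put $Y_j(t)=\int_Ra(s)\kappa_j(W_t-W_s)\,ds$. It is enough to show that $E(\sum_JY_j(0))^2\le C\ell$ in both cases. We symmetrize, much as in Section 5 of [4]. Stationarity and the oddness of $\kappa_j$ give
$$E[a(0)Y_i(0)Y_j(0)]=\tfrac12E\int_Ra(0)a(s)\,\big(Y_i(s)-Y_i(0)\big)\,\kappa_j(W_s)\,ds .$$
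If $i\le j$ and $|W_s|\le2^{-j}$, then $|Y_i(s)-Y_i(0)|\le C2^{i-j}\theta_i$ by (1). The right side is therefore at most $C2^{i-j}E\theta_i\theta_j\le C2^{i-j}$ in absolute value. Sum over $i,j\in J$ and use $a(0)\ge1$. □

Let $\mathcal I_n$ be the partition of $[0,1]$ into $4^n$ equal intervals. Let $S$ be the set of $t\in[0,1]$ within $\gamma$ of an endpoint of one of them. Define
$$\mathcal E=\int_0^1\!\!\int_R1[t\in S\text{ or }|s-t|>\gamma]\,|\kappa(W_t-W_s)|\,ds\,dt+\sum_{Y\in\{F,\Psi,\Psi^2\}}\ \sum_{I\in\mathcal I_n}\Big|\int_I(Y(t)-EY(0))\,dt\Big| .$$

**Lemma 3:** Almost surely, $\mathcal E\le n^{-5}$ for all admissible triples with $n$ sufficiently large.

**Proof:** Since $\mathrm{Leb}(S)\le2\cdot4^{-\ell}$, the first term has expectation at most $C2^{-\ell}$ by (2). For each of the three processes, $Y(t)$ and $Y(t')$ are independent when $|t-t'|>3\gamma$. So the variance of $\int_IY$ is at most $6\cdot4^{-\ell}\,\mathrm{Leb}(I)^2\,EY(0)^2$. By Lemma 2, $E\mathcal E\le Cn^32^{-\sqrt n}$. There are at most $n^2$ triples for each $n$, and the Borel–Cantelli lemma applies. □

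**Proof of Theorem 3:** We work with $W$ in place of $B$. Fix a path for which Lemma 3 holds and for which

(3) $\quad\operatorname{diam}W(I)\le C\sqrt n\,2^{-n}\qquad(I\in\mathcal I_n,\ n\ge1).$

Almost every path satisfies (3), by Lévy's modulus of continuity [9]. Suppose that $W[0,1]$ carries a measure $\nu$ of the kind described. Constants may now depend on the path and on $\nu$.

Since $H_j*\nu=-(G*\nu)*\nabla\rho_j$ and $\nabla\rho_j$ has integral zero,
$$R_n=\max_{j\le n}\|H_j*\nu\|_\infty=o\big(\sqrt{n\log\log n}\big).$$
Also $\operatorname{div}(H_j*\nu)=4\pi\rho_j*\nu$. The divergence theorem on $D(x,2^{1-j})$ gives

(4) $\quad\nu(D(x,2^{-j}))\le4^{1-j}R_j\le Cj4^{-j}\qquad(j\ge1).$

Let $\tilde\nu$ be the image of $\nu$ under the map which sends a point of $W[0,1]$ to the first time in $[0,1]$ at which it is visited. Let $f_n=4^n\tilde\nu(I)$ on $I\in\mathcal I_n$, and put $N_n=\int_0^1f_n^2$. By (3) and (4), $f_n\le Cn^2$. Hence
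$$1\le N_n\le Cn^2,\qquad N_m-N_n=\int_0^1(f_m-f_n)^2\quad(m\ge n).$$

We claim that, for all admissible triples with $n$ large,

(5) $\quad\lambda N_n\le CR_{4n}/\sqrt\ell+CM\sqrt{N_n(N_{n+4\ell}-N_n)} .$

Put $m=n+4\ell$ and
$$Q=\int_0^1f_n(s)F(s)\Big\{\int\kappa(W_t-W_s)\,\tilde\nu(dt)\Big\}\,ds .$$
The expression in braces is $-(\kappa*\nu)(W_s)$, and so is at most $2R_{4n}$ in absolute value. By Lemma 3, $\int f_nF\le2$. Therefore $Q\le4R_{4n}$.

Now replace $\tilde\nu(dt)$ by $f_m(t)\,dt$. This moves mass only within intervals of $\mathcal I_m$. By (1), (3) and (4), the expression in braces changes by at most
$$C\sum_{j\in J}8^j\sqrt m\,2^{-m}\,\nu(D(W_s,2^{1-j}))\le Cn^{3/2}2^{-\ell}.$$
Next, $f_n(s)=f_n(t)$ whenever $t\notin S$ and $|s-t|\le\gamma$. So, with a further error of at most $CMn^4\mathcal E$,
$$Q=\int_0^1f_nf_m\Psi+o(1)=\int_0^1f_n^2\Psi+\int_0^1f_n\Psi\,(f_m-f_n)+o(1).$$
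Lemma 3 gives $\int f_n^2\Psi=N_nE\Psi(0)+o(1)$ and $\int f_n^2\Psi^2=N_nE\Psi(0)^2+o(1)$. All these errors are uniform in $\ell$ and $\lambda$. The Schwarz inequality and Lemmas 1 and 2 now yield (5).

We use (5) twice. Write $q_n=\log\log n$.

First take $\lambda=1$ and $\ell=\lceil n/q_n\rceil$. Then $M$ is a constant and $R_{4n}/\sqrt\ell=o(q_n)$. Suppose $N_n\ge q_n$ for some sufficiently large $n$. Then (5) gives $N_m\ge(1+c)N_n\ge q_m$, so the step can be repeated from $m$. We obtain integers $n_i$ with $n_{i+1}/n_i\to1$ and $N_{n_i}\ge(1+c)^i$. This contradicts $N_n\le Cn^2$. Therefore

(6) $\quad N_n<\log\log n$ for all large $n$.

Next take $\ell=n$ and $\lambda=\lfloor\sqrt{q_n}/2\rfloor$. Now $R_{4n}/\sqrt\ell=o(\lambda)$ and $M\le C(\log n)^{1/4}$. Since $N_n\ge1$, (5) gives $N_{5n}-N_n\ge c(\log n)^{-1/2}$ for large $n$. Summing along powers of 5, we get $N_{5^i}\ge c\sqrt i$ for large $i$. This contradicts (6). □

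## 4. When can a fixed set be avoided?

Call a nonempty compact set $K\subset R^3$ *slight* if

(i) its projections on the three coordinate planes have area zero;

(ii) $\mathrm{Leb}[d<r]\le Cr^{1/2}$ for some $C$ and all $0<r\le1$;

(iii) it carries no probability measure whose potential has modulus of continuity $o(rh(r))$.

For each $t>0$, the set $B[0,t]$ is almost surely slight. Condition (i) is Lévy's theorem that planar Brownian motion has area zero [9]. Condition (ii) holds because the path is Hölder continuous of order $2/5$, so that it is covered by $Cr^{-5/2}$ balls of radius $r$. Condition (iii) follows from Theorem 3 by scaling.

Throughout this section, $K$ is slight and $\Phi$ is a cost function with $\Phi=o(\Lambda)$. For $x\notin K$, let
$$w(x)=\inf\Big\{E\int_0^\infty\Phi(|v_t|)\,dt+P[X\text{ meets }K]\Big\},$$
where $X$ starts at $x$ and the infimum is over natural controls.

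**Theorem 4:** For such $K$ and $\Phi$, $w(x)=0$ for every $x\notin K$.

**Lemma 4:** The function $w$ is subharmonic off $K$. It extends to a function on $R^3$ with modulus of continuity $o(rh(r))$.

**Proof:** Let $x\notin K$ and $0<r=|x-y|\le d(x)/3$. Put $t=r^4$, and for $s<t$ use the control
$$v_s=\frac{y-x}t-\xi_s,\qquad\xi_s=\int_0^s\frac{dB_u}{t-u}.$$
Then $X$ is a Brownian bridge which arrives at $y$ at time $t$. To meet $K$ it must stray a distance $r$ from the segment joining $x$ to $y$. This has probability at most $C\sqrt t/r=Cr$.

Since $\Phi(s)\le C(1+s^{3/2})$ and $E|\xi_s|^{3/2}\le C(t-s)^{-3/4}$, the expected cost of the bridge is at most $t\Phi(2r/t)+Cr$. The gambler can follow the bridge by a nearly optimal control at $y$. The same argument works from $y$ to $x$. Hence

(7) $\quad|w(x)-w(y)|\le r\,p(r),\qquad\text{where }p(r)=C+r^3\Phi(2r^{-3}).$

The function $p$ is nonincreasing, and $p(r)=o(h(r))$ as $r\to0$. In particular $w$ is continuous off $K$.

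Now take a closed ball about $x$ which misses $K$, and a fine finite net on its boundary. The gambler can wait until he reaches the boundary, take a bridge to the nearest point of the net, and continue nearly optimally. As the mesh tends to zero, this shows that $w(x)$ is at most the mean of $w$ over the boundary. So $w$ is subharmonic off $K$.

It remains to carry (7) across $K$. Suppose the segment $[x,y]$ misses $K$ and has length at most $r\le1$. Traverse it by steps, where the step from a point $z$ has length $d(z)/3$, except that the last may be shorter. On a full step from $z$ we have $d/4\le d(z)/3$. Therefore
$$|w(x)-w(y)|\le\int_{[x,y]}p(d/4)\,ds+\sup_{r'\le r}r'p(r').$$

Let $Q$ be a cube of side $r$ with edges parallel to the axes. Choose $x$ and $y$ independently and uniformly in $Q$, and join them by changing one coordinate at a time. By (i), the three segments almost surely miss $K$. Each lies in a uniformly distributed chord of $Q$ parallel to an axis. Hence
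$$E|w(x)-w(y)|\le3r^{-2}\int_Qp(d/4)+o(rh(r)).$$
By (ii) and the bound $p(s)\le Cs^{-1/4}$ for $s\le1$, the integral of $p(d/4)$ over $[d<r^{12}]$ is at most $Cr^3$. Elsewhere $p(d/4)\le p(r^{12}/4)=o(h(r))$. Thus the mean oscillation of $w$ on $Q$ is $o(rh(r))$, uniformly in $Q$.

Finally, let $x,y\notin K$ and $|x-y|\le r$. Compare the means of $w$ on the cubes of sides $2^{-i}r$, $i\ge0$, centered at $x$ and at $y$, and on one cube of side $3r$ containing them all. Since $\sum_i2^{-i}h(2^{-i}r)\le Ch(r)$, we get $|w(x)-w(y)|=o(rh(r))$, uniformly in $x$ and $y$. The complement of $K$ is dense, so $w$ extends as claimed. □

**Proof of Theorem 4:** With $w$ extended as in the lemma, define
$$u(x)=\sup_\tau Ew(x+B_\tau),$$
where $\tau$ ranges over finite stopping times. For a bounded, continuous, nonnegative reward $w$, this value is the least superharmonic majorant of $w$ ([11], Theorem 10.1.9). Being a supremum of averages of translates of $w$, the function $u$ also has modulus of continuity $o(rh(r))$.

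We check that $u$ is harmonic near any $x\notin K$. If $u(x)>w(x)$, the Poisson modification of $u$ in a small ball about $x$ still majorizes $w$, and so equals $u$. If $u(x)=w(x)$, then $u-w$ is nonnegative and superharmonic near $x$ and vanishes at $x$. It therefore vanishes near $x$, and there $u$ is both subharmonic and superharmonic.

If $K\subset D(0,a)$, the control $v=0$ shows that $w(x)\le\min\{1,a/|x|\}$. This bound is superharmonic, so it holds for $u$ too. By the Riesz decomposition, $u=G*\nu$ for a finite measure $\nu\ge0$ on $K$. Condition (iii) forces $\nu=0$, and hence $w=0$. □

## 5. A self-avoiding strategy.

We first keep two given pieces of the path apart. The starting point may be taken to be 0.

**Lemma 5:** Let $\Phi$ be a cost function with $\Phi(s)\ge s$ and $\Phi=o(\Lambda)$. Let $0<t_1<t_2<t_3$ and $\eta>0$. There is a bounded natural control, vanishing outside $[t_2,t_3]$ and of cost at most $\eta$ on every path, for which
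$$P\big[X[0,t_1]\cap X[t_2,t_3]\ne\emptyset\big]\le\eta .$$

**Proof:** For almost every initial path $\omega\in C[0,t_2]$, the set $K=\omega[0,t_1]$ is slight and does not contain $x=\omega(t_2)$. By Theorem 4 and Markov's inequality, there is a natural control $v$ at $x$ which, with probability greater than $1-\eta/2$, costs less than $\eta$ and avoids $K$.

Switch $v$ off when its cost reaches $\eta$, and then replace it by $v\,1[|v|\le a]$. As $a\to\infty$ the controlled paths converge uniformly. So we obtain a bounded control, of cost at most $\eta$, which avoids $K$ for a time $t_3-t_2$ with probability greater than $1-\eta/2$.

For a fixed control, this probability is a lower semicontinuous function of $\omega$, by Fatou's lemma. Each such control therefore serves for an open set of initial paths. By Lindelöf's theorem, countably many of these open sets cover almost all initial paths. Hence finitely many cover a set of probability at least $1-\eta/2$. At time $t_2$, start the control belonging to the first of these finitely many sets which contains the initial path. Use no control if there is none. □

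**Proof of Theorem 1:** By adding $s$ to $\Phi(s)$, we may assume $\Phi(s)\ge s$. List the rational triples $0<t_1<t_2<t_3$ so that each occurs infinitely often. We construct numbers $\delta_k>0$ and processes $X^k$, each obtained from $B$ by a bounded natural control which vanishes after a fixed time. Start with $X^0=B$.

Suppose $X^{k-1}$ has been constructed. By Girsanov's theorem its law is absolutely continuous with respect to Wiener measure. Choose a positive $\eta_k\le\min\{b,\delta_1,\dots,\delta_{k-1}\}$ so small that every set of Wiener measure at most $\eta_k$ has probability at most $1/k$ under this law. Let $v^k$ be the functional given by Lemma 5 for the $k$th triple, the number $\eta_k$, and the cost function $\Phi(2^ks)$. Put
$$X^k_t=X^{k-1}_t+\int_0^tv^k_s(X^{k-1})\,ds .$$
For the $k$th triple, the compact sets $X^k[0,t_1]$ and $X^k[t_2,t_3]$ are disjoint with probability at least $1-1/k$. Choose $\delta_k>0$ so that their distance exceeds $2\delta_k$ with probability at least $1-2/k$.

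Since $\int|v^k_t|\,dt\le2^{-k}\eta_k$, the series $v=\sum_kv^k(X^{k-1})$ converges absolutely for almost every $t$. Set $v_t=0$ where it does not. Then $v$ is a natural control, and by convexity
$$\int_0^\infty\Phi(|v_t|)\,dt\le\sum_k2^{-k}\int_0^\infty\Phi(2^k|v^k_t|)\,dt\le b .$$
The corresponding process satisfies $\sup_t|X_t-X^k_t|\le\delta_k$. So, for the $k$th triple, $X[0,t_1]$ and $X[t_2,t_3]$ are disjoint with probability at least $1-2/k$. Each triple occurs infinitely often, so this probability is one. As this holds for all rational triples, $X$ is almost surely one-to-one. □

## 6. Sets which cannot be avoided cheaply.

In this section $K$ is compact, $L\ge1$, and $\mu$ is a measure on $K$ such that $\frac12\le\mu(K)\le1$ and

(8) $\quad\displaystyle\sum_{j=0}^n\big(4^j\mu(D(y,2^{-j}))\big)^2\le L(n+1)\qquad(y\in R^3,\ n\ge0).$

Constants may depend on $L$, but on nothing else. By (8), $\mu(D(y,2^{-j}))\le C4^{-j}\sqrt{j+1}$. So $\mu$ has no atoms, and $G*\mu\le C$.

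**Theorem 5:** Suppose in addition that $\mathrm{Leb}[d<r]\le Lr^{1/2}$ for $0<r\le1$, that $x\notin K$, and that $K\subset D(x,L)$. There are positive numbers $T$ and $\delta$, depending only on $L$, with the following property. If $X$ starts at $x$ and $\int_0^T\Lambda(|v_t|)\,dt\le\delta$ almost surely, then $X$ meets $K$ by time $T$ with probability at least $\delta$.

The proof uses a maximal inequality. For Borel $f$ with $0\le f\le1$, put
$$H^*f=\sup_{n\ge0}|H_n*(f\mu)|/h_n .$$

**Lemma 6:** $\int(H^*f)^2\,d\mu\le C$.

**Proof:** Write $f\mu=(1+f)\mu-\mu$, and recall that $H_0$ is bounded. It is then enough to show that
$$\int\sup_n\Big|h_n^{-1}\sum_{j<n}k_j*\sigma\Big|^2\,d\sigma\le C$$
for every measure $\sigma$ with $\mu\le\sigma\le2\mu$. We average over dyadic grids, as in [5], and use an exponential martingale inequality, as in [2].

Translate the standard dyadic grid by a uniform random vector in $[0,2)^3$. Let $\mathcal D_j$ be the resulting partition into cubes of side $2^{1-j}$, and let $Q_j(y)$ be the cube containing $y$. Two points $y,z$ lie in the same cube with probability $\pi_j(y-z)$, where $\pi_j(z)=\prod_{i=1}^3(1-2^{j-1}|z_i|)^+$. This function is even and is at least $1/8$ on $D(0,2^{-j})$. So $\tilde k_j=k_j/\pi_j$, taken to be zero outside that ball, also satisfies (1). The function
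$$\eta_j(y)=\int_{Q_j(y)}\tilde k_j(y-z)\,\sigma(dz)$$
has average $k_j*\sigma(y)$ over the grids. By Jensen's inequality, it suffices to fix the grid and prove the estimate with $S_n=\sum_{j<n}\eta_j$ in place of $\sum_{j<n}k_j*\sigma$.

Probabilities and conditional expectations in the rest of this proof refer to $\sigma/\sigma(K)$. Put $\vartheta_j(y)=4^j\sigma(Q_j(y))$. By (8), $\sum_{j\le n}\vartheta_j^2\le C(n+1)$. Since $\tilde k_j$ is odd, $E[\eta_j\mid\mathcal D_j]=0$. Hence
$$V_n=E[S_n\mid\mathcal D_n]=E[S_{n+1}\mid\mathcal D_n]$$
is a martingale with $V_0=0$.

For $n\ge j$, the oscillation of $\eta_j$ on a cube of $\mathcal D_n$ is at most $C2^{j-n}\vartheta_j$. Therefore both $|S_n-V_n|$ and $|V_{n+1}-V_n|$ are at most
$$c_n=C\sum_{j\le n}2^{j-n}\vartheta_j .$$
Here $c_n$ is constant on the cubes of $\mathcal D_n$, and $\sum_{i\le n}c_i^2\le C(n+1)$. In particular $|S_n-V_n|\le Ch_n$.

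By Hoeffding's lemma, $\exp(\zeta\cdot V_n-\frac12|\zeta|^2\sum_{i<n}c_i^2)$ is a supermartingale for each $\zeta\in R^3$. It follows that
$$P\big[\max_{i\le n}|V_i|>t\sqrt n\,\big]\le6e^{-ct^2}.$$
Take $n=2^m$ and $t=a\sqrt{\log(m+2)}$, and sum over $m\ge0$. For large $a$ this gives
$$P\big[\sup_n|V_n|/h_n>Ca\big]\le6\sum_m(m+2)^{-ca^2}\le C2^{-ca^2},$$
which proves the lemma. □

The next proof adapts the weak type argument of Nazarov, Treil and Volberg [10] to the weight $h$.

**Lemma 7:** Let $m$ be a finite $R^3$-valued measure whose closed support misses $K$. Suppose $\int h(d(y))\,|m|(dy)<\epsilon\le\frac14$. Then there is a Borel set $S\subset K$ with $\mu(S)\ge\frac14$ and
$$\Big|\int_S\int\nabla G(y-z)\cdot m(dy)\,\mu(dz)\Big|\le C\sqrt\epsilon .$$

**Proof:** For $y$ in the support of $m$ and $z\in K$, the functions $\nabla G(y-z)$ and $h(d(y))$ are bounded and uniformly continuous. By approximation, we may therefore assume that $m=\sum_ia_i\delta_{y_i}$ is a finite sum with all $a_i\ne0$.

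Choose successively radii $r_i$ and disjoint Borel sets $K_i\subset K\cap D(y_i,r_i)$ such that
$$\mu(K_i)=|a_i|\,h(d(y_i)),\qquad\{z\in K:|z-y_i|<r_i\}\subset K_1\cup\dots\cup K_i .$$
To do so, expand a ball about $y_i$ until it contains enough unused mass, and take only part of its boundary if necessary. This is possible because $\mu$ has no atoms and the total mass required is less than $\epsilon$. Notice that $r_i\ge d(y_i)$. Put $S=K\setminus\bigcup K_i$.

Fix $i$, and let $n$ be the least nonnegative integer with $2^{-n}\le r_i$. For $z\in S$ we have $-\nabla G(y_i-z)=H_n(y_i-z)$. The $i$th atom thus contributes at most $|a_i|\,|H_n*(1_S\mu)(y_i)|$. If $n=0$, this is at most $C\mu(K_i)$.

If $n>0$, then $r_i<2^{1-n}$, and so $h_n\le Ch(d(y_i))$. By (1) and (8), $H_n*(1_S\mu)$ has Lipschitz constant at most $C2^n\sqrt n\le C2^nh_n$. Hence
$$|H_n*(1_S\mu)(y_i)|\le h_n\big(H^*1_S(z)+C\big)\qquad(z\in K_i).$$

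In both cases the contribution is at most $C\int_{K_i}(H^*1_S+1)\,d\mu$. Sum over $i$, and apply the Schwarz inequality and Lemma 6. □

**Proof of Theorem 5:** We shall take $\delta\le1$, so that $\int_0^T|v_t|\,dt\le1$. The potential $U=G*\mu$ satisfies $U(y)\le C/(1+|y-x|)$, and $|X_T-x|\ge|B_T|-1$. So we can fix $T$, depending only on $L$, for which $EU(X_T)\le1/(16L)$.

Let $g\ge0$ be smooth and vanish outside $D(x,L+2)$. By Hölder's inequality, $G*g$ and its gradient are bounded by $C\|g\|_4$. Itô's formula for $G*g$ then gives an estimate of Krylov's type,

(9) $\quad\displaystyle E\int_0^Tg(X_t)\,dt\le C\|g\|_4 .$

Thus the expected occupation measure has a density in $L^{4/3}$ on the interior of that ball, and (9) holds for all Borel $g\ge0$ vanishing outside $D(x,L+1)$.

For $0<a<d(x)$, put $\tau=T\wedge\inf\{t:d(X_t)\le a\}$, and define
$$m(A)=E\int_0^\tau1_A(X_t)\,v_t\,dt .$$
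For $0<r<1$, $d>0$ and $s\ge0$,
$$s\,h(d)\le h(r)s+C\Lambda(s)+Cd^{-1/10}\,1[d<r].$$
The first term on the right suffices if $d\ge r$, the second if $d<r$ and $s\ge d^{-1/20}$, and the third otherwise. By (9) and the hypothesis on $\mathrm{Leb}[d<r]$,
$$\int h(d(y))\,|m|(dy)\le(h(r)+C)\delta+Cr^{1/40}.$$
Choose $r$, and then $\delta$, so small that Lemma 7 applies and its bound is at most $1/(8L)$. These choices depend only on $L$. Let $S$ be the set given by the lemma.

For $z\in K$, Itô's formula gives
$$G(x-z)=EG(X_\tau-z)-\int\nabla G(y-z)\cdot m(dy).$$
The left side is at least $1/L$. Integrating over $S$ with respect to $\mu$, we obtain
$$\frac1{4L}\le EU(X_\tau)+\frac1{8L}\le C\,P[\tau<T]+\frac1{16L}+\frac1{8L}.$$
So $P[\tau<T]\ge c$ for every $a$. Let $a\to0$ to see that $X[0,T]$ meets $K$ with probability at least $c$. Finally, decrease $\delta$ so that $\delta\le c$. □

## 7. Double points at the critical cost.

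The gambler might try to shape the early part of his path so that it is easier to avoid later. The next lemma shows that he cannot do this cheaply.

**Lemma 8:** There are positive absolute constants $T$ and $\delta$ such that, for every control with $\int_0^T\Lambda(|v_t|)\,dt\le\delta$ almost surely, $X$ has a double point in $[0,T]$ with probability at least $\delta$.

**Proof:** Call $t\in[0,1]$ *good* if $|B_s-B_t|\ge|s-t|/L_0$ for all $s\in[0,1]$, and
$$\sum_{j=0}^n\big(4^j\,\mathrm{Leb}\{s\in[0,1]:|B_s-B_t|\le2^{2-j}\}\big)^2\le L_0(n+1)\qquad(n\ge0).$$
For the two-sided motion of Section 3, $\inf_{0<|s|\le1}|W_s|/|s|>0$ almost surely. This follows by time inversion, since Brownian motion in $R^3$ is transient and does not return to the origin. Also $\sup_n(n+1)^{-1}\sum_{j\le n}\theta_j^2<\infty$ almost surely, by the ergodic theorem. Hence $P[t\text{ is good}]\to1$ as $L_0\to\infty$, uniformly in $t$.

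Fix $L_0$ so that, with probability at least $\frac12$, the good times have measure at least $\frac9{10}$ and $|B_s-B_t|\le L_0|s-t|^{2/5}$ on $[0,1]$. Consider a path in this event.

Put $A_t=\int_0^tv_s\,ds$. By the Hardy–Littlewood maximal inequality, for all $t\in[0,1]$ outside a set of measure $CL_0\delta$,
$$|A_s-A_t|\le|s-t|/(2L_0)\qquad(0\le s\le1).$$
If $\delta$ is small, there is therefore a compact set $\mathcal T\subset[0,1)$ of good times, of measure at least $\frac12$, such that
$$\tfrac12|B_s-B_t|\le|X_s-X_t|\le2|B_s-B_t|\qquad(t\in\mathcal T,\ 0\le s\le1).$$

Let $K=X(\mathcal T)$, and let $\mu$ be the image under $X$ of Lebesgue measure on $\mathcal T$. Given $y$, choose $t\in\mathcal T$ with $X_t$ nearest to $y$. If $s\in\mathcal T$ and $|X_s-y|\le2^{-j}$, then $|B_s-B_t|\le2^{2-j}$. This proves (8). The Hölder condition shows that $K$ is covered by $Cr^{-5/2}$ balls of radius $r$ for $r\le1$. Also $X_1\notin K$ and $K\subset D(X_1,2L_0)$. So the hypotheses of Theorem 5 hold with $x=X_1$ and an absolute constant $L$.

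Regard $(B,A)$ as the coordinate process on path space, and take regular conditional distributions given the past at time 1. Under almost all of them, the later increments of $B$ form a Brownian motion relative to the coordinate filtration. Let $T'$ and $\delta'$ be the constants of Theorem 5, and take $T=T'+1$ and $\delta\le\delta'/2$. On the event above, $X[1,T]$ meets $X[0,1)$ with conditional probability at least $\delta'$. The lemma follows. □

**Proof of Theorem 2:** Fix an interval $I$ with rational endpoints and an integer $b$. It suffices to show that the event
$$\Omega_0=\Big[X\text{ is one-to-one on }I\text{ and }\int_I\Lambda(|v_t|)\,dt\le b\Big]$$
is null. With $T$ and $\delta$ as in Lemma 8, divide $I$ into $n$ intervals of length $aT$, where $n$ is so large that $a\le1$. Say that one of these intervals, $I'$, is *marked* if $X$ has a double point in $I'$ or if $\int_{I'}\Lambda(|v_t|)\,dt>\delta\sqrt a$.

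If $I'$ begins at $t$, the process $a^{-1/2}(X_{t+au}-X_t)$ is a Brownian motion with control $\tilde v_u=\sqrt a\,v_{t+au}$, and
$$\int_0^T\Lambda(|\tilde v_u|)\,du\le a^{-1/2}\int_{I'}\Lambda(|v_s|)\,ds .$$
Switch $\tilde v$ off when the integral on the left reaches $\delta$, and apply Lemma 8 conditionally on any event of positive probability in the past at time $t$. This shows that each interval is marked with conditional probability at least $\delta$, given the past at its left endpoint.

By Chebyshev's inequality for martingale differences, the probability that fewer than $\delta n/2$ intervals are marked tends to zero as $n\to\infty$. On $\Omega_0$, at most $b/(\delta\sqrt a)=O(\sqrt n)$ intervals are marked. Hence $P(\Omega_0)=0$. □

## 8. Examples.

**Example 1.** Take $\Phi(s)=s$, as in the introduction. For every $b>0$, Theorem 1 gives a continuous non-anticipative perturbation of $B$, of total variation at most $b$, whose path is a simple curve. So the problem has value 1, and the value is attained. This contrasts with the annulus problem in Example 1 of [6], where there is in general no optimal control. By Theorem 2, a winning drift is very irregular. Almost surely, there is no interval on which it belongs to $L^p$ for any $p>1$.

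**Example 2.** Let $\Phi(s)=s\log^\alpha(e+s)$ with $\alpha\ge0$. If $\alpha\le\frac12$, the gambler can win almost surely with any positive budget. If $\alpha>\frac12$, then $\Lambda\le C(1+\Phi)$, and he loses almost surely with any finite budget. The only cost functions not covered by Theorems 1 and 2 are those for which $\Phi/\Lambda$ has lower limit zero and positive upper limit at infinity.

**Example 3.** For continuous perturbations of finite variation, dimension three is the only one in which fuel makes a difference. In $R^N$ with $N\ge4$ there are no double points to remove [3]. For $N\le2$, choose a smooth curve starting at 0 which is not monotone ($N=1$) or crosses itself transversally ($N=2$). Every continuous path uniformly close to this curve has a double point, and Brownian motion is as close as we please with positive probability. So Lemma 8 holds with total variation in place of $\int\Lambda(|v_t|)\,dt$. The proof of Theorem 2 then shows that every continuous non-anticipative perturbation of locally finite variation almost surely leaves double points.
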